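# A short proof of the Golubev–Levit–Tsybakov theorems on the estimation of analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from an $L_2$-type ball of functions analytic in a strip is observed on an infinite grid of step $h\to0$ in independent Gaussian noise. Golubev, Levit and Tsybakov found the exact asymptotics of the minimax risk, both for the value of any derivative at a point and for the uniform norm on $[0,1]$. Their two theorems are given an elementary, self-contained proof, for the same estimators and the same loss functions. The uniform upper bound is deduced from the pointwise one, and both lower bounds come from a single Gaussian prior argument. The proof also shows that their pointwise estimator is asymptotically minimax in the uniform norm without modification.

*Keywords:* analytic function; exact minimax constant; Gaussian prior; nonparametric regression; uniform norm

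## 1. Introduction

The minimax risk of a nonparametric problem is usually known only up to a constant factor. The constant was determined by Pinsker (1980) for $L_2$-loss on ellipsoids, by Ibragimov and Hasminskii (1984) for the value of a periodic analytic function at a point, and by Korostelev (1993) and Donoho (1994) for uniform loss on Hölder classes.

Golubev, Levit and Tsybakov (1996), cited below as GLT, obtained the constants for functions analytic in a strip and observed on a grid, under both pointwise and uniform loss. Later work treated $L_p$-losses (Guerre and Tsybakov 1998), several variables (Levit and Stepanova 2004), and adaptive pointwise estimation (Lepski and Levit 1998; Artiles and Levit 2003). I know of no later simplification of the proofs of the two theorems of GLT, so the comparison here is with the original argument.

That argument uses a separate tool at each of four places. Poisson summation handles the discrete design. The theory of extremes of differentiable Gaussian processes (Cramér and Leadbetter 1967) gives the uniform upper bound. A second-order Bayes risk expansion of Levit (1980) gives the pointwise lower bound. An adaptation of Korostelev's method, with an explicit Bayes rule for a uniform prior on a cube, gives the uniform lower bound. Both lower bounds also use likelihood ratios of infinite Gaussian sequences and sufficiency.

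None of these tools is needed. The first two are replaced by one inequality: a function differs from its mean over an interval by at most the integral of the modulus of its derivative. On the cells of the grid, this bounds the discretization error by $h$ times a power of $\log(1/h)$, which is negligible beside noise of order $h^{1/2}$. Applied to an exponential of the squared error, it reduces the uniform upper bound to the pointwise bounds for $f$ and $f'$. The two lower bounds become two cases of one lemma, in dimension $1$ and in dimension of order $\log(1/h)$. That lemma rests on the independence of uncorrelated, jointly Gaussian variables.

The ingredients are classical, and only their arrangement is claimed as new. The inequality just mentioned is the one-dimensional Sobolev inequality, used to compare sums with integrals by Gallagher (1967), for example. A Gaussian prior combined with the inequality of Anderson (1955) is the standard route to minimax bounds in a normal location model (van der Vaart 1998, Chapter 8). Gaussian priors nearly concentrated on the parameter set go back to Pinsker (1980). From GLT I retain the estimators, the comparison of the kernel with an ideal low-pass filter, the Cauchy–Schwarz bound on the bias, and the band-limited test functions with their cut-off. All estimates concerning these are proved below.

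## 2. Main results

The data are $\boldsymbol y=(y_j)$, where

$$y_j=f(jh)+\xi_j,\qquad j\in\mathbb Z, \tag{2.1}$$

and the $\xi_j$ are independent $N(0,\sigma^2)$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$ and $\hat f(t)=\int e^{itx}f(x)\,dx$. The class $\mathcal A=\mathcal A_\gamma(L)$ consists of the real continuous functions $f\in L_2(\mathbb R)$ with

$$\frac1{2\pi}\int\cosh^2(\gamma t)\,|\hat f(t)|^2\,dt\le L. \tag{2.2}$$

Such functions are smooth and bounded. The positive numbers $\sigma,\gamma,L$ are fixed, and limits are taken as $h\to0$.

For $\alpha>0$, let $\mathcal W_\alpha$ be the set of even functions $w\ge0$ that are non-decreasing on $[0,\infty)$ and satisfy $\int e^{-\alpha z^2}w(z)\,dz<\infty$. Put

$$\varepsilon=\sigma h^{1/2},\qquad Q=\frac{L}{\varepsilon^2},\qquad W=\frac{\log Q}{2\gamma},$$

$$\psi_{h,m}=\varepsilon\left(\frac{W^{2m+1}}{\pi(2m+1)}\right)^{1/2},\qquad \psi_h^\infty=\psi_{h,0}\,(2\log\log Q)^{1/2}.$$

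The risks of an estimator $\bar f$, at a given point $x$ and on $[0,1]$, are

$$R_{h,m}(\bar f,f)=\mathrm E_f\,w\!\left(\frac{\bar f^{(m)}(x)-f^{(m)}(x)}{\psi_{h,m}}\right),\qquad 
R_h^\infty(\bar f,f)=\mathrm E_f\,w\!\left(\sup_{0\le u\le1}\frac{|\bar f(u)-f(u)|}{\psi_h^\infty}\right).$$

The estimators of GLT use the kernel $k=k(\cdot,A)$ of Golubev and Levit (1994), which is determined by its Fourier transform:

$$\hat k(t)=\frac1{1+A^{-1}\cosh^2(\gamma t)},\qquad \tilde f_{h,A}(x)=h\sum_{j\in\mathbb Z}k(x-jh)\,y_j. \tag{2.3}$$

The kernel is a real Schwartz function, and $\sum|y_j|/(1+j^2)<\infty$ almost surely. Hence the series may be differentiated term by term any number of times. We allow any $A=A_h>0$ such that, for small $h$,

$$A\le Q,\qquad Q/A=o(\log Q). \tag{2.4}$$

GLT take $A=Q$ at a point and $A=Q/(2\log\log Q)$ in the uniform norm. Both choices satisfy (2.4), so the following statements contain their Theorems 2.1 and 2.2. The infima are over all estimators, and $\zeta$ is a standard normal variable.

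**Theorem 2.1.** *Assume (2.4), and let $w\in\mathcal W_\alpha$ with $0<\alpha<1/2$. For every $x\in\mathbb R$ and every integer $m\ge0$,*

$$\lim_{h\to0}\,\inf_{\bar f}\sup_{f\in\mathcal A}R_{h,m}(\bar f,f)=\lim_{h\to0}\,\sup_{f\in\mathcal A}R_{h,m}(\tilde f_{h,A},f)=\mathrm E\,w(\zeta).$$

**Theorem 2.2.** *Assume (2.4), let $w\in\mathcal W_\alpha$ with any $\alpha>0$, and suppose that $w$ is continuous at $1$. Then*

$$\lim_{h\to0}\,\inf_{\bar f}\sup_{f\in\mathcal A}R_h^\infty(\bar f,f)=\lim_{h\to0}\,\sup_{f\in\mathcal A}R_h^\infty(\tilde f_{h,A},f)=w(1).$$

**Remark 2.1.** The single estimator $\tilde f_{h,Q}$ is optimal in both theorems. More generally, the proof shows that any continuously differentiable estimator attains the bound of Theorem 2.2 if it attains that of Theorem 2.1 for $m=0,1$ and all admissible $w$, uniformly in $x\in[0,1]$.

**Remark 2.2.** GLT also describe the class through a bounded analytic continuation to the strip $|\operatorname{Im}z|\le\gamma$. The upper bounds below use only (2.2), and the lower bounds use only entire functions that are bounded in this strip. The proof therefore covers either description.

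## 3. Proofs of the theorems

We begin with three lemmas. The first two serve the upper bounds and the third serves the lower bounds.

**Lemma 3.1.** *If $F$ is continuously differentiable on a compact interval $I$ of length $|I|>0$, then*

$$\Big|F(x)-\frac1{|I|}\int_IF\Big|\le\int_I|F'|,\qquad x\in I. \tag{3.1}$$

*Consequently, if $u,v\in C^1(\mathbb R)$ and $u,v,u',v'\in L_2(\mathbb R)$, then*

$$\Big|h\sum_ju(jh)v(jh)-\int uv\Big|\le h\big(\|u'\|\,\|v\|+\|u\|\,\|v'\|\big). \tag{3.2}$$

*Proof.* Average the inequality $|F(x)-F(z)|\le\int_I|F'|$ over $z\in I$ to get (3.1). For (3.2), take $F=uv$, $I=[jh,(j+1)h]$ and $x=jh$. Multiply by $h$, sum over $j$, and apply the Cauchy–Schwarz inequality. □

**Lemma 3.2.** *Under (2.4), for each fixed $m\ge0$, the normalized error*

$$Z_m(x)=\big(\tilde f_{h,A}^{(m)}(x)-f^{(m)}(x)\big)/\psi_{h,m}$$

*is normal with mean $o(1)$ and variance $1+o(1)$, uniformly in $x\in\mathbb R$ and $f\in\mathcal A$.*

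*Proof.* Let $T=(2\gamma)^{-1}\log A$, so that $T\sim W$, and let $\chi$ be the indicator of $[-T,T]$. We have $\hat k=1/(1+r)$, where $r=A^{-1}\cosh^2(\gamma t)$ lies between $\frac14e^{2\gamma(|t|-T)}$ and $e^{2\gamma(|t|-T)}$. Use $1-\hat k\le r$ for $|t|\le T$ and $\hat k\le1/r$ for $|t|>T$. This gives $|\hat k-\chi|\le4e^{-2\gamma||t|-T|}$, and hence

$$\int t^{2m}|\hat k-\chi|\,dt=O(W^{2m}). \tag{3.3}$$

Since $|\hat k^2-\chi|\le2|\hat k-\chi|$, it follows that

$$\|k^{(m)}\|^2=\frac1{2\pi}\int t^{2m}\hat k^2\,dt\sim\frac{W^{2m+1}}{\pi(2m+1)}=\frac{\psi_{h,m}^2}{\varepsilon^2}. \tag{3.4}$$

Next, $(1-\hat k)^2/\cosh^2(\gamma t)=\hat k(1-\hat k)/A\le|\hat k-\chi|/A$. Fourier inversion, the Cauchy–Schwarz inequality and (2.2) therefore give

$$\big|(k^{(m)}*f)(x)-f^{(m)}(x)\big|^2\le\frac L{2\pi A}\int t^{2m}|\hat k-\chi|\,dt=\varepsilon^2\,\frac QA\,O(W^{2m})=o(\psi_{h,m}^2). \tag{3.5}$$

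With $u=k^{(m)}(x-\cdot)$, the normal variable $\tilde f^{(m)}_{h,A}(x)$ has mean $h\sum u(jh)f(jh)$ and variance $\varepsilon^2h\sum u(jh)^2$. By (2.2), $\|f\|^2\le L$ and $\|f'\|^2\le L/\gamma^2$. By (3.4) for $m$ and $m+1$, $\|u\|=O(W^{m+1/2})$ and $\|u'\|=O(W^{m+3/2})$. Thus (3.2) replaces each of the two Riemann sums by its integral, with error $O(hW^{2m+2})=o(\varepsilon)$. The mean is then $(k^{(m)}*f)(x)+o(\varepsilon)$ and the variance is $\varepsilon^2(\|k^{(m)}\|^2+o(1))$. Now apply (3.5) and (3.4). □

For the lower bounds, put

$$a=\frac{\log Q-2\log\log Q}{2\gamma}\sim W,$$

and take $h$ so small that $0<a<\pi/h$. Let $\mathcal B$ be the space of real continuous functions in $L_2(\mathbb R)$ whose Fourier transforms vanish outside $[-a,a]$. For $\theta\in\mathbb R^N$, write $|\theta|$ for the Euclidean norm and $|\theta|_\infty=\max_l|\theta_l|$.

**Lemma 3.3.** *Let $g_1,\dots,g_N\in\mathcal B$ be orthonormal in $L_2(\mathbb R)$, and put $f_\theta=\varepsilon\sum_l\theta_lg_l$. Let $0<\lambda<1$, and let $\ell:[0,\infty)\to[0,M]$ be non-decreasing. Then every statistic $\bar\theta=\bar\theta(\boldsymbol y)\in\mathbb R^N$ satisfies*

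$$\sup_{\theta:\,f_\theta\in\mathcal A}\mathrm E_{f_\theta}\,\ell(|\bar\theta-\theta|_\infty)\ \ge\ \mathrm E\,\ell(\lambda|\boldsymbol\zeta|_\infty)-\frac{MN}{(1-\lambda^2)\log^2Q}, \tag{3.6}$$

*where $\boldsymbol\zeta\sim N(0,I_N)$.*

*Proof.* For $f=f_\theta$, the left side of (2.2) is at most $e^{2\gamma a}\varepsilon^2|\theta|^2=L|\theta|^2/\log^2Q$. So $f_\theta\in\mathcal A$ whenever $|\theta|\le\log Q$. Give $\theta$ the prior $N(0,\tau^2I_N)$, independently of the noise, where $\tau^2=\lambda^2/(1-\lambda^2)$. By Markov's inequality, $\mathrm P\{f_\theta\notin\mathcal A\}\le N\tau^2/\log^2Q$. It therefore suffices to show that, under the joint law of $\theta$ and $\boldsymbol y$,

$$\mathrm E\,\ell(|\bar\theta-\theta|_\infty)\ge\mathrm E\,\ell(\lambda|\boldsymbol\zeta|_\infty). \tag{3.7}$$

For $g\in\mathcal B$, the numbers $hg(jh)$ are the Fourier coefficients of $\hat g$ on $[-\pi/h,\pi/h]$. Parseval's identity gives $h\sum_jg(jh)^2=\|g\|^2$. By polarization, the sequences $e_l=(h^{1/2}g_l(jh))_{j\in\mathbb Z}$ are orthonormal. The model reads $y_j=\sigma\sum_l\theta_le_{lj}+\xi_j$, and so

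$$Y_l:=\sigma^{-1}\sum_je_{lj}y_j=\theta_l+\zeta_l,\qquad\text{where }\ \zeta_l=\sigma^{-1}\sum_je_{lj}\xi_j.$$

The $\zeta_l$ are independent standard normal variables, independent of $\theta$. Consider

$$\eta=\theta-\lambda^2Y=(1-\lambda^2)\theta-\lambda^2\boldsymbol\zeta.$$

Since $(1-\lambda^2)\tau^2=\lambda^2$, we have $\eta\sim N(0,\lambda^2I_N)$, and for all $l,j$,

$$\operatorname{cov}(\eta_l,y_j)=\big((1-\lambda^2)\tau^2-\lambda^2\big)\sigma e_{lj}=0.$$

All these variables are jointly Gaussian, so $\eta$ is independent of $\boldsymbol y$.

Now $\theta-\bar\theta=\eta-d$, where $d=\bar\theta-\lambda^2Y$ is a function of $\boldsymbol y$. Among intervals of a given length, a centred normal law gives the greatest mass to the one centred at zero. Hence, for $z\ge0$,

$$\mathrm P\{|\bar\theta-\theta|_\infty\le z\mid\boldsymbol y\}=\prod_l\mathrm P\{|\eta_l-d_l|\le z\mid\boldsymbol y\}\le\mathrm P\{\lambda|\boldsymbol\zeta|_\infty\le z\}.$$

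As $\ell$ is non-decreasing, (3.7) follows. □

For each theorem it remains to bound the maximal risk of $\tilde f_{h,A}$ from above and the minimax risk from below.

**Proof of Theorem 2.1.** *Upper bound.* Because $\alpha<1/2$, the densities of $N(b,s^2)$ are bounded by a common multiple of $e^{-\alpha z^2}$ for $(b,s)$ near $(0,1)$. By dominated convergence, $\mathrm E\,w(b+s\zeta)$ is continuous in $(b,s)$ at $(0,1)$. Lemma 3.2 then gives

$$\mathrm E_f\,w(Z_m(x))\to\mathrm E\,w(\zeta)\qquad\text{uniformly in }x\in\mathbb R\text{ and }f\in\mathcal A. \tag{3.8}$$

*Lower bound.* Take $N=1$, and define $g\in\mathcal B$ by

$$\hat g(t)=c^{-1}(it)^me^{itx}\,\mathbf 1\{|t|\le a\},\qquad c^2=\frac1{2\pi}\int_{-a}^at^{2m}\,dt=\frac{a^{2m+1}}{\pi(2m+1)},\quad c>0.$$

Then $\|g\|=1$ and $g^{(m)}(x)=c$, so that $f_\theta^{(m)}(x)=\varepsilon c\,\theta$. Fix $0<\lambda<1$ and $M>0$. Since $\varepsilon c\sim\psi_{h,m}$, we have $\varepsilon c\ge\lambda\psi_{h,m}$ for small $h$.

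Given any estimator $\bar f$, apply Lemma 3.3 with $\bar\theta=\bar f^{(m)}(x)/(\varepsilon c)$ and $\ell(z)=\min\{w(\lambda z),M\}$. This yields

$$\inf_{\bar f}\sup_{f\in\mathcal A}R_{h,m}(\bar f,f)\ge\mathrm E\min\{w(\lambda^2\zeta),M\}-o(1).$$

Let $h\to0$, and then let $\lambda\uparrow1$ and $M\uparrow\infty$. Since $w$ has at most countably many discontinuities, the expectation tends to $\mathrm E\,w(\zeta)$ by monotone convergence. □

**Proof of Theorem 2.2.** *Upper bound.* Fix $s>1$. Choose $\beta$ with $s^{-2}<\beta<1$, and conjugate exponents $p,q\in(1,\infty)$ with $p\beta<1$. Put $G=\exp(\beta Z_0^2/2)$. Since $Z_0'=3^{-1/2}WZ_1$, Young's inequality gives

$$|G'|\le W\,|Z_1|\,|Z_0|\,e^{\beta Z_0^2/2}\le W\big(|Z_1|^q+|Z_0|^pe^{p\beta Z_0^2/2}\big).$$

The functions $e^{\beta z^2/2}$, $|z|^q$ and $|z|^pe^{p\beta z^2/2}$ are admissible losses in Theorem 2.1. Hence (3.1) and (3.8) give, uniformly in $f\in\mathcal A$,

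$$\mathrm E_f\max_{[0,1]}G\le\int_0^1\mathrm E_f\big(G(u)+|G'(u)|\big)\,du=O(W).$$

In terms of $\mu=\max_{[0,1]}|\tilde f_{h,A}-f|/\psi_h^\infty$, this says that

$$\mathrm E_f\,(\log Q)^{\beta\mu^2}=O(\log Q). \tag{3.9}$$

For $z\ge0$, monotonicity gives $w(z)e^{-\alpha(z+1)^2}\le\int w(u)e^{-\alpha u^2}du$, so $w(z)\le Ce^{2\alpha z^2}$ for a constant $C$. Once $\beta\log\log Q\ge2\alpha$, we obtain

$$w(\mu)\le w(s)+Ce^{2\alpha s^2}(\log Q)^{\beta(\mu^2-s^2)}:$$

the first term suffices when $\mu\le s$, and the second when $\mu>s$. By (3.9),

$$\sup_{f\in\mathcal A}R_h^\infty(\tilde f_{h,A},f)\le w(s)+O\big((\log Q)^{1-\beta s^2}\big)=w(s)+o(1).$$

Let $h\to0$, and then $s\downarrow1$.

*Lower bound.* Take $N=\lfloor a/\pi\rfloor$ and $x_l=\pi l/a\in[0,1]$ for $l=1,\dots,N$. Define

$$\hat g_l(t)=(\pi/a)^{1/2}e^{itx_l}\,\mathbf 1\{|t|\le a\},\qquad\text{that is,}\qquad g_l(u)=(a/\pi)^{1/2}\,\frac{\sin(au-\pi l)}{au-\pi l}.$$

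These functions are orthonormal in $\mathcal B$, and $f_\theta(x_l)=b\,\theta_l$ with $b=\varepsilon(a/\pi)^{1/2}$. Put $\rho=(2\log N)^{1/2}$ and fix $0<\lambda<1$. Since $b\rho\sim\psi_h^\infty$, for small $h$ and any estimator $\bar f$ we have

$$\sup_{[0,1]}|\bar f-f_\theta|/\psi_h^\infty\ge\lambda|\bar\theta-\theta|_\infty/\rho,\qquad\text{where }\ \bar\theta_l=\bar f(x_l)/b.$$

Apply Lemma 3.3 with $\ell(z)=w(\lambda^3)\mathbf 1\{z>\lambda^2\rho\}$. As $N=O(\log Q)$, the last term in (3.6) tends to zero, and

$$\inf_{\bar f}\sup_{f\in\mathcal A}R_h^\infty(\bar f,f)\ge w(\lambda^3)\,\mathrm P\{|\boldsymbol\zeta|_\infty>\lambda\rho\}-o(1).$$

If $\varphi$ is the standard normal density, then $\mathrm P\{|\zeta|>\lambda\rho\}\ge\varphi(\lambda\rho+1)=N^{-\lambda^2+o(1)}$. Therefore

$$\mathrm P\{|\boldsymbol\zeta|_\infty\le\lambda\rho\}\le\exp\big(-N^{1-\lambda^2+o(1)}\big)\to0.$$

The lower limit of the minimax risk is thus at least $w(\lambda^3)$, which tends to $w(1)$ as $\lambda\uparrow1$. □
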